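# Online Clustering with Moving Costs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *Online $k$-Clustering with Moving Costs*, a learner repeatedly places $k$ facilities on an $n$-vertex graph before seeing the clients, and pays both for serving them and for relocating the facilities. Christou, Skoulakis and Cevher [2] proved that $\mathcal O(\log n)$-regret is achievable in polynomial time. We give a short proof of their theorem, with an additive term that is smaller by a factor of $k$. The algorithm occasionally solves the $k$-median linear program and rounds the solution by closing facilities one at a time. The analysis consists of a union bound, a telescoping sum and the triangle inequality. Its only external ingredient is that linear programs can be solved in polynomial time.

## 1 Introduction

The $k$-median problem asks for $k$ facilities that minimize the total distance from the clients to their nearest facilities. When demand changes unpredictably, the facilities must be chosen from past observations, and relocating them has a price. The following problem, studied in [2], captures this situation.

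**Problem 1** (*Online $k$-Clustering with Moving Costs*). *We are given a connected weighted graph $G$ on a set $V$ of $n$ vertices, an integer $1\le k\le n$, and a number $\gamma\ge0$. In each round $t=1,\dots,T$:*

1. *The learner opens a set $F_t\subseteq V$ of exactly $k$ facilities.*
2. *A set $R_t\subseteq V$ of clients is revealed.*
3. *The learner pays the total distance from the clients to $F_t$, plus $\gamma$ times the distance needed to move the facilities from $F_{t-1}$ to $F_t$.*

The main theorem of [2] gives an efficient learner whose expected cost is $\mathcal O(\log n)$ times that of the best fixed placement, up to a term of order $\sqrt T$. Its proof has three substantial parts: a random embedding into a tree [5], the strong convexity of a dilated entropic regularizer on that tree, and a coupling argument showing that a tree rounding scheme preserves moving costs.

**Q.** *Does the theorem have a short proof from first principles?*

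**Our Contribution and Techniques.** We give a proof that needs none of these three parts. It has two steps.

1. We solve the $k$-median linear program on request counts that are rounded down to a randomly shifted grid. In expectation, these counts change at most $\sqrt{nT}$ times. We can therefore afford the worst possible moving cost at every change, and consecutive roundings need not be related at all.
2. To round a fractional solution, we open every vertex and then close facilities one by one. A facility is chosen with probability proportional to the amount by which the fractional mass of its Voronoi cell falls short of $1$. The expected cost of one closing is bounded in a few lines, and the factor $\log n$ arises as a harmonic sum.

**Related Work.** The first step is the *Follow the Lazy Leader* method of Kalai and Vempala [9]. The shifted grid and the telescoping argument are taken from their paper, as is the observation that such algorithms combine with approximation guarantees that hold in each coordinate. Our only adjustment is to round down and truncate at zero, which keeps the factor $\log n$ out of the additive term.

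The second step is modeled on the *Reverse Greedy* algorithm, proposed by Fiat and analyzed by Chrobak, Kenyon and Young [3]. Inequality (3) below and the harmonic sum come from their analysis. The same inequality is the projection lemma of local search [7]. Reverse Greedy needs to know the clients and bounds only their total cost. What we add is the choice of closing probabilities, which bounds the expected cost of every potential client by its own fractional cost. We have not seen this rounding elsewhere.

Fotakis, Piliouras and Skoulakis [6] combined a fractional learner with client-oblivious rounding, including the rounding of Charikar and Li [1], for the case $\gamma=0$. Hebbar, Ge, Kumar and Panigrahi [8] obtain a constant factor for a normalized loss, also without moving costs. Coester, Huang and Mitzenmacher [4] charge for movement and compete with a moving optimum, in a model where the clients are revealed before the facilities are chosen.

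## 2 Preliminaries and Our Results

As in [2], edge weights are positive integers, the horizon $T$ is known, and the sequence $R_1,\dots,R_T$ is arbitrary but does not depend on the learner's random choices. Let $d$ be the shortest-path metric, let $D$ be its diameter, and put $d(j,F):=\min_{i\in F}d(j,i)$. We write $H_m:=\sum_{i=1}^m 1/i$ and $a^+:=\max(a,0)$, the latter coordinatewise for vectors. Randomized algorithms may sample from finite distributions with explicitly given rational probabilities.

**Definition 1.** *The connection cost is $C_R(F):=\sum_{j\in R}d(j,F)$. The moving cost $M(F,F')$ is the minimum total length of a perfect matching between $F$ and $F'$. The benchmark is*
$$\mathrm{OPT}:=\min_{|F^*|=k}\ \sum_{t=1}^T C_{R_t}(F^*).$$

**Definition 2.** *An algorithm is $\alpha$-regret with additive regret $\beta$ if every client sequence satisfies*
$$\mathbb E\left[\sum_{t=1}^T C_{R_t}(F_t)+\gamma\sum_{t=2}^T M(F_{t-1},F_t)\right]\le\alpha\cdot\mathrm{OPT}+\beta\sqrt T.$$

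**Theorem** (Christou et al. [2]). *For every $\gamma\ge0$, Problem 1 has a randomized $\mathcal O(\log n)$-regret algorithm with additive regret $\mathcal O(k\,n^{3/2}D\max(\gamma,1))$ and running time polynomial in $T$, $n$ and $\log D$.*

We prove it in the following stronger form.

**Theorem 1.** *Algorithm 1 runs in time polynomial in $T$, $n$ and $\log D$. For every $\gamma\ge0$, it is $2H_{n-k}$-regret with additive regret*
$$\beta=(2n+\gamma k)\sqrt n\,D\ \le\ 3\,n^{3/2}D\max(\gamma,1).$$

### 2.1 The $k$-Median Linear Program

**Definition 3.** *A fractional solution is a pair $x\in[0,1]^{V\times V}$, $y\in[0,1]^V$ with*
$$\sum_{i}y_i=k,\qquad \sum_i x_{ij}=1\ \text{ for all } j,\qquad x_{ij}\le y_i\ \text{ for all } i,j.$$
*The fractional cost of vertex $j$ is $c_j:=\sum_i d(i,j)\,x_{ij}\ge0$.*

For weights $w\in\mathbb Z_{\ge0}^V$, let $\Phi(w)$ be the minimum of $\langle w,c\rangle$ over all fractional solutions. Fix a deterministic polynomial-time solver for linear programs [10]. Let $\mathrm{LP}(w)$ be the minimizer it returns, and let $c(w)$ be the vector of fractional costs of that minimizer. Every placement of $k$ facilities gives a fractional solution, so
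$$\Phi(w)\le\sum_j w(j)\,d(j,F)\qquad\text{whenever }|F|=k.\tag{1}$$

## 3 Overview of our approach

We state the guarantees of the two steps and deduce Theorem 1 from them. The guarantees themselves are proved in Sections 4 and 5.

### 3.1 Lazy Request Counts

Let $L:=\lceil\sqrt{nT}\,\rceil$. For $0\le t\le T$, let $N_t(j)$ be the number of rounds $s\le t$ with $j\in R_s$. Draw a single vector $u$ uniformly from $\{0,\dots,L-1\}^V$, and define coordinatewise
$$p_t:=(N_t+u)\bmod L,\qquad W_t:=(N_t-p_t)^+.\tag{2}$$

We will charge the maximum price $D$ for each of the first $L-1$ requests at each vertex. The remaining clients of round $t$ form the set
$$S_t:=\{j\in R_t: N_t(j)\ge L\},$$
which does not depend on any random choice.

**Lemma 1.** *The weights $W_t$ satisfy:*

1. $\mathbb P[W_t\ne W_{t-1}]\le n/L$ *for every $t\ge1$.*
2. $\mathbb E\big[\sum_{t=1}^T\sum_{j\in S_t}c_j(W_t)\big]\le\mathrm{OPT}$.

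### 3.2 From Fractional to Integral Placements

**Lemma 2.** *Given a fractional solution $(x,y)$, the polynomial-time randomized procedure $\mathrm{Prune}$ (Algorithm 2) returns a set $F$ of exactly $k$ vertices such that*
$$\mathbb E[d(j,F)]\le 2H_{n-k}\cdot c_j\qquad\text{for every }j\in V.$$

### 3.3 Overall Online Learning Algorithm

> **Algorithm 1** (Lazy clustering)
>
> 1. Draw $u$. Set $W_0=0$ and $F_1\leftarrow\mathrm{Prune}(\mathrm{LP}(W_0))$.
> 2. For $t=1,\dots,T$:
>    - Play $F_t$, observe $R_t$, and compute $W_t$ by (2).
>    - If $W_t=W_{t-1}$, set $F_{t+1}\leftarrow F_t$.
>    - Otherwise set $F_{t+1}\leftarrow\mathrm{Prune}(\mathrm{LP}(W_t))$, using fresh randomness.

*Proof of Theorem 1.* In every round,
$$C_{R_t}(F_t)+\gamma M(F_t,F_{t+1})\ \le\ C_{S_t}(F_{t+1})+D\,|R_t\setminus S_t|+(n+\gamma k)D\cdot\mathbb 1[W_t\ne W_{t-1}].$$
Indeed, if $W_t=W_{t-1}$, then $F_{t+1}=F_t$ and the first two terms on the right suffice. Otherwise the last term suffices, since the left side never exceeds $nD+\gamma kD$. We sum over $t$ and bound the expectations of the three terms.

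Conditioned on $u$, all the weights are determined, and $F_{t+1}$ is distributed as $\mathrm{Prune}(\mathrm{LP}(W_t))$. By Lemma 2 and Item 2 of Lemma 1, the first term contributes at most $2H_{n-k}\cdot\mathrm{OPT}$.

Each vertex belongs to $R_t\setminus S_t$ in at most $L-1$ rounds, so the second term contributes at most $nD(L-1)\le nD\sqrt{nT}$.

By Item 1 of Lemma 1, the third term contributes at most $(n+\gamma k)D\cdot nT/L\le(n+\gamma k)D\sqrt{nT}$. The three bounds add up to the stated guarantee.

Finally, the algorithm solves and rounds at most $T+1$ linear programs. Each has $\mathcal O(n^2)$ variables and constraints, with integer data of absolute value at most $\max(n,TD)$. This gives the running time. $\square$

## 4 Analysis of the Lazy Counts

*Proof of Lemma 1.* For each $t$, the vector $p_t$ is a fixed translate of $u$ modulo $L$. Hence it is uniform on $\{0,\dots,L-1\}^V$.

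*Item 1.* If $j\notin R_t$, neither $N(j)$ nor $p(j)$ changes in round $t$. If $j\in R_t$, both increase by one, unless $p_t(j)=0$. Thus $W_t(j)\neq W_{t-1}(j)$ requires $p_t(j)=0$, which has probability $1/L$. A union bound over $j$ gives the claim.

*Item 2.* For each $t$, the vector $W_t$ has the same distribution as $w_t:=(N_t-u)^+$. By linearity of expectation, it suffices to prove the bound with $w_t$ in place of $W_t$. We do so for every fixed $u$.

We have $w_t\ge w_{t-1}$ in every coordinate. If $j\in S_t$, then $N_{t-1}(j)\ge L-1\ge u(j)$, and so $w_t(j)=w_{t-1}(j)+1$. Since fractional costs are nonnegative,
$$\Phi(w_t)=\langle w_t,c(w_t)\rangle\ \ge\ \langle w_{t-1},c(w_t)\rangle+\sum_{j\in S_t}c_j(w_t)\ \ge\ \Phi(w_{t-1})+\sum_{j\in S_t}c_j(w_t).$$
Summing over $t$ and using $w_0=0$ gives
$$\sum_{t=1}^T\sum_{j\in S_t}c_j(w_t)\le\Phi(w_T).$$
By (1) and $w_T\le N_T$, the right side is at most $\mathrm{OPT}$. $\square$

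## 5 The Prune Rounding

> **Algorithm 2** ($\mathrm{Prune}(x,y)$)
>
> 1. Set $F\leftarrow V$.
> 2. While $|F|>k$:
>    - For each $i\in V$, let $\pi(i)$ be a vertex of $F$ nearest to $i$, breaking ties arbitrarily.
>    - For each $r\in F$, set $z_r\leftarrow\big(1-\sum_{i:\pi(i)=r}y_i\big)^+$.
>    - Remove one vertex from $F$, choosing $r$ with probability proportional to $z_r$.
> 3. Return $F$.

*Proof of Lemma 2.* Condition on the current set $F$, and let $m:=|F|>k$. The cells $\pi^{-1}(r)$ partition $V$, so
$$\sum_{r\in F}z_r\ \ge\ m-\sum_i y_i\ =\ m-k\ >\ 0.$$
In particular, the random choice is well defined.

Fix $j\in V$ and let $r:=\pi(j)$. The distance $d(j,F)$ can change only if $r$ is removed, which has probability at most $z_r/(m-k)$. In that case the distance grows by $\Delta:=d(j,F\setminus\{r\})-d(j,r)\ge0$.

For every $i$ with $\pi(i)\ne r$,
$$d(j,F\setminus\{r\})\ \le\ d(j,i)+d(i,\pi(i))\ \le\ d(j,i)+d(i,r)\ \le\ 2d(i,j)+d(j,r),\tag{3}$$
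so $\Delta\le2d(i,j)$. These vertices $i$ carry at least $z_r$ of the assignment of $j$, because
$$\sum_{i:\pi(i)\ne r}x_{ij}\ =\ 1-\sum_{i:\pi(i)=r}x_{ij}\ \ge\ 1-\sum_{i:\pi(i)=r}y_i$$
and the left side is nonnegative. Therefore
$$z_r\Delta\ \le\sum_{i:\pi(i)\ne r}x_{ij}\cdot 2d(i,j)\ \le\ 2c_j.$$

Thus this step increases $d(j,F)$ by at most $2c_j/(m-k)$ in expectation. Initially $d(j,V)=0$, and summing over $m=n,\dots,k+1$ proves the lemma. $\square$

The proof of Theorem 1 is now complete.

## 6 Conclusion

A learner that rarely changes its weights needs no stability from its rounding scheme. The proof of Theorem 1 uses Prune only through Lemma 2, so any rounding with a per-vertex guarantee can take its place.

In particular, Charikar and Li [1] give a more involved polynomial-time rounding that opens exactly $k$ facilities and satisfies $\mathbb E[d(j,F)]\le4c_j$ for every fractional solution and every $j\in V$ (see [6, Section 5] for this formulation). Substituting it for Prune gives a polynomial-time $4$-regret algorithm with the same $\beta$. This answers affirmatively the question in [2, Section 6] of whether constant regret is possible. Theorem 1 does not rely on this cited result.

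**Limitations:** As in [2], the guarantee holds in expectation, for an oblivious adversary, and against a static benchmark. Algorithm 1 controls the total movement, but it may relocate all $k$ facilities in a single round.
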